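# The Identifiability Index Determines Covering Numbers up to Exactly One Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability index of a prior is the largest mass that it places on one KL ball of conditional distributions. We determine how large the covering number of a family can be when *every* prior on it has index at least $\alpha$. If the balls may grow by $\epsilon$, then $O_{k,\epsilon}(\alpha^{-1}\log\alpha^{-1})$ of them suffice, whatever the dimension of the family. The logarithm is necessary, even with two classes, a fixed $\epsilon$, and arbitrary centers. The lower bound uses a product of two random point–line configurations over function fields, encoded so that every KL ball consists, up to a negligible remainder, of a few pencils of lines.

## 1. Introduction

We ask how much the *identifiability index* says about the size of a family of classifiers. Steinhardt & Liang (2016) introduced this index for unsupervised risk estimation, where the $k$ class labels can be recovered only up to permutation. Their test for the correct permutation is calibrated by a prior whose index is at most $\delta/k!$. Suppose that a family $\mathcal P$ carries no such prior. Must a short list of models then fit all of $\mathcal P$, and how short can it be?

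Let $\alpha_r^*$ be the smallest index of a prior on $\mathcal P$, and let $N_{\mathcal P}(r)$ be the covering number. Under regularity conditions, Theorem 4.5 of Steinhardt & Liang gives

$$\frac{N_{\mathcal P}(r+\epsilon)}{1+\log N_{\mathcal P}\big(k^{-1/2}(\epsilon/26)^3\big)}\le\frac1{\alpha_r^*}\le N_{\mathcal P}(r). \tag{1}$$

(Their statement has $r-\epsilon$ in the numerator; their Section H.4 derives the form above.) The denominator measures $\mathcal P$ at a much finer scale. It typically grows with the dimension and may be infinite, so (1) gives no bound on the covering number in terms of the index alone. We show that such a bound exists and find its exact order.

The quantity $1/\alpha_r^*$ is a fractional covering number, and these also characterize bandit learnability (Chen et al., 2024). For a metric, doubling the radius removes the gap between fractional and ordinary covers. For a finite set system, the gap is at most logarithmic in the size of the ground set (Lovász, 1975). In bounded VC dimension it is at most logarithmic in the fractional covering number itself (Haussler & Welzl, 1987), which can be attained (Komlós et al., 1992; Pach & Tardos, 2013).

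The closest lower bounds concern piercing lines in the plane. Following Alon (2012), Balogh & Solymosi (2018) and Balogh & Samotij (2020), Hoshen & Samotij (2026) obtained a full logarithmic gap when the piercing points must come from a prescribed set. For freely placed points, Balogh & Solymosi obtained a power of $\log\log$. These results do not settle our question. Our centers are arbitrary distributions, and the gap must survive a constant increase of the radius, which in high dimension can enlarge a ball exponentially.

We prove the following:

- **Dimension-free covering:** $N_{\mathcal P}(r+\epsilon)\le C_{k,\epsilon}\,(1/\alpha_r^*)\log(2/\alpha_r^*)$ for every family $\mathcal P$ (Theorem 2.2).
- **Optimality:** the order $\alpha^{-1}\log\alpha^{-1}$ is attained at fixed $r$ and $\epsilon$, for every $\alpha$ and every $k\ge2$ (Theorem 2.3).

The first result follows from a short sampling argument. Most of the paper is devoted to the second.

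## 2. Framework and Main Results

Fix an input distribution $\pi$ and labels $\{1,\dots,k\}$, with $k\ge2$. For conditional distributions $p,q$, put

$$\mathrm D(p\,\|\,q)=\mathbb E_{x\sim\pi}\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big),\qquad B_r(q)=\{p:\mathrm D(p\,\|\,q)\le r\}.$$

The covering number $N_{\mathcal P}(r)$ is the least number of balls $B_r(q)$, with arbitrary centers, that cover $\mathcal P$. Logarithms are natural.

**Definition 2.1** (Steinhardt & Liang, 2016)**.** The identifiability index of a prior $\nu$ is $\sup_q\nu(B_r(q))$. We write $\alpha_r^*$ for its infimum over finitely supported priors on $\mathcal P$.

Admitting more priors can only lower $\alpha_r^*$, so both theorems below also hold for general priors.

**Theorem 2.2.** *Let $0<\alpha,\epsilon\le1$. If $\alpha_r^*\ge\alpha$, then*

$$N_{\mathcal P}(r+\epsilon)\le C_{k,\epsilon}\,\frac1\alpha\log\frac2\alpha,\qquad C_{k,\epsilon}=O\!\left(\frac{\log k\,\log^2(4k/\epsilon)}{\epsilon^2}\right).$$

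Thus the denominator in (1) can be replaced by $C_{k,\epsilon}\log(2N_{\mathcal P}(r+\epsilon))$, which involves no finer scale. No further improvement in order is possible:

**Theorem 2.3.** *There are absolute constants $r,\epsilon,c>0$ with the following property. For every $k\ge2$ and $0<\alpha\le1$, there is a finite family $\mathcal P$, on a finite input space, such that*

$$\alpha_r^*\ge\alpha\qquad\text{and}\qquad N_{\mathcal P}(r+\epsilon)\ge\frac c\alpha\log\frac2\alpha .$$

**Implications.** Put $A=k!/\delta$. A prior meeting the calibration requirement of Steinhardt & Liang exists only if $N_{\mathcal P}(r)\ge A$. It always exists if $N_{\mathcal P}(r+\epsilon)>C_{k,\epsilon}A\log(2A)$. As $\delta\to0$, the second threshold cannot in general be lowered to $o(A\log A)$.

## 3. The Upper Bound

We combine the net argument of Haussler & Welzl (1987) with the sparsification used in margin bounds (Schapire et al., 1998). All members of $\mathcal P$ share the marginal $\pi$, so the union bound need only range over labels.

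*Proof of Theorem 2.2.* First let $\mathcal P$ be finite. By the minimax theorem, there is a finitely supported distribution $\mu$ on centers with $\mu\{q:p\in B_r(q)\}\ge\alpha$ for every $p\in\mathcal P$. Replace each center $q$ by $(1-\epsilon/4)q+\epsilon/(4k)$. The same property then holds at radius $r+\epsilon/2$, and all log losses lie in $[0,b]$, where $b=\log(4k/\epsilon)$. Set

$$m=\lceil 8b^2\epsilon^{-2}\log(16/\alpha)\rceil,\qquad N=\lceil16(m\log k+1)/\alpha\rceil .$$

Draw $q_1,\dots,q_N\sim\mu$ and $x_1,\dots,x_m\sim\pi$ independently. For a label sequence $y_{1:m}$, consider the empirical log loss as a function of $q$. Let $H(y_{1:m})$ be its smallest sublevel set of $\mu$-mass at least $\alpha/2$. Let $\mathcal E$ be the event that some $H(y_{1:m})$ contains at most $\alpha N/4$ of the $q_i$. Chernoff's bound gives $\mathbb P[\mathcal E]\le k^me^{-\alpha N/16}\le1/e$.

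Now fix $q_{1:N}$ for which some $p\in\mathcal P$ lies outside every $B_{r+\epsilon}(q_i)$, and draw $y_j\sim p(\cdot\mid x_j)$. Call $q$ *accepted* if its empirical loss exceeds the conditional entropy of $p$ by at most $r+3\epsilon/4$. By Hoeffding's inequality, each $q_i$ is accepted with probability at most $\alpha/16$. Likewise, each center with $p\in B_{r+\epsilon/2}(q)$ is rejected with probability at most $1/16$.

By Markov's inequality, with probability at least $1-\frac14-\frac18$, at most $\alpha N/4$ of the $q_i$ are accepted and the accepted set has $\mu$-mass at least $\alpha/2$. In that case $\mathcal E$ holds. Hence the $q_i$ fail to cover $\mathcal P$ with probability at most $8/(5e)<1$.

For infinite $\mathcal P$, note that the set of all centers is weakly compact in $L^2(\pi)^k$. Each set $\{q:\mathrm D(p\,\|\,q)\le r+\epsilon\}$ is convex and, by Fatou's lemma, norm closed. It is therefore weakly closed. The sets of $N$-tuples that cover a given $p$ are thus closed and have the finite intersection property, so one tuple covers all of $\mathcal P$. □

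## 4. Piercing Rich Lines

In the lower bound, lines play the role of distributions and points play the role of centers.

**Definition 4.1.** A *$\gamma$-configuration of scale $\Lambda$* consists of finite point sets $V\subseteq\Omega$ and a family $\mathcal L$ of subsets of $\Omega$, called lines, with parameters $n,w,M$ such that:

1. two lines share at most one point, and each point is on at most $n$ lines;
2. $|\mathcal L|=nM$, $|V|=wM$, and each line contains $w$ points of $V$;
3. $e^{\gamma\Lambda}\le n,w,M\le|\Omega|\le e^\Lambda$.

We treat $\gamma$ as fixed and $\Lambda$ as sufficiently large. We write $\ell$ for a uniformly random line, and repeatedly use that $\mathbb E|\ell\cap W|\le|W|/M$ for $W\subseteq\Omega$.

Let $S$ contain each point of $V$ independently with probability $1/w$. Call a line *$J$-rich* if it contains at least $J$ points of $S$. Weight $1/J$ on each point of $S$ pierces the rich lines fractionally, at a cost of about $M/J$. The next result limits what an actual piercing set can do, even one that is chosen after seeing $S$ and is much larger than $S$.

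**Proposition 4.2.** *For $\gamma>0$ and $C\ge1$ there is $c>0$ as follows. Let $1\le J\le c\Lambda/\log\Lambda$ and $\Lambda^{-C}\le\theta\le1$. With probability at least $0.9$ over $S$, every $W\subseteq\Omega$ with $|W|\le\Lambda^CM$ satisfies*

$$\mathbb P_\ell[\ell\text{ meets }S\text{ and avoids }W]\ge\theta\ \Longrightarrow\ \mathbb P_\ell[\ell\text{ is }J\text{-rich and avoids }W]\ge\Big(\frac\theta{32J}\Big)^{J+2}. \tag{2}$$

**Approximate independence.** Revealing a small random part of $S\cup W$ makes the points of a typical line nearly independent. This idea is known as pinning (Montanari, 2008; Raghavendra & Tan, 2012), and Kozma & Samotij (2023) use related conditioning for lower tails.

A *marked set* is a subset of $\Omega\times\{1,2\}$ whose elements have distinct locations in $\Omega$. Its intersections with lines refer to these locations. Let $\sigma$ be any random marked set with $|\sigma|\le\kappa M$. Let $T$ retain each element of $\sigma$ independently with probability $t$. Put

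$$f_u=\mathbb P[u\in\sigma\mid T],\qquad\lambda(\ell)=\sum_{u\text{ on }\ell}f_u,\qquad\mathrm{Err}(\ell)=\sum_A\Big|\mathbb P[A\subseteq\sigma\mid T]-\prod_{u\in A}f_u\Big|,$$

where $A$ ranges over marked sets on $\ell$ of size at most $R$.

**Lemma 4.3.** *Suppose that $0<t\le1/2$, $\kappa,\bar\lambda\ge1$, and $(3\Lambda^2)^R\le n^{1/8}$. Then*

$$\mathbb E\big[\mathrm{Err}(\ell)\,\mathbb I[T\cap\ell=\emptyset,\ \lambda(\ell)\le\bar\lambda]\big]\le2\kappa(2\bar\lambda/t)^Rn^{-1/9}.$$

The proof is in Section A.

*Proof of Proposition 4.2.* Suppose the claim fails. Then with probability at least $1/20$, we have $|S|\le2M$ and some $W=W(S)$ violates (2). Condition on this event. Let $\sigma$ consist of $S\setminus W$ with mark 1 and $W$ with mark 2. Take

$$\kappa=\Lambda^{C+1},\quad\bar\lambda=\Lambda^{2C+2},\quad\delta=\Lambda^{-C-2},\quad t=\Lambda^{-3C-4},\quad R=2\lfloor c_1\Lambda/\log\Lambda\rfloor .$$

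Here $c_1$ is small enough that Lemma 4.3 applies and its bound is at most $n^{-1/10}$. We will choose $c\le c_1$, so that $J\le R/2$.

**Step 1: $T$ locates few points of $S$.** We use a fingerprint count, as in the container method (Balogh et al., 2015; Saxton & Thomason, 2015). The set $U(T)=\{v:f_{(v,1)}>\delta\}$ is a fixed function of $T$ and has size at most $2M/\delta$. Put $s=\lceil2t\kappa M\rceil$ and $j=\lceil8s/\gamma\rceil$. There are at most $e^{2\Lambda s}$ values of $T$ with $|T|\le s$. For each of them, the unconditioned $S$ satisfies

$$\mathbb P[|S\cap U|\ge j]\le\Big(\frac{e|U|}{wj}\Big)^j\le e^{-\gamma\Lambda j/2}\le e^{-4\Lambda s}.$$

Our conditioning multiplies probabilities by at most 20, and $\mathbb P[|T|>s]\le e^{-t\kappa M/3}$. Therefore

$$\delta\,\mathbb E|U(T)|\le\mathbb E|S\cap U(T)|=O(t\kappa M).$$

So $\ell$ meets $U(T)$ with probability $O(t\kappa/\delta)=o(\theta)$.

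**Step 2: a good pair $(\ell,T)$.** We also have $\mathbb P[T\cap\ell\ne\emptyset]\le t\kappa$ and $\mathbb P[\lambda(\ell)>\bar\lambda]\le\kappa/\bar\lambda$. By Lemma 4.3, outside an event of probability $o(\theta)$,

$$\ell\cap U(T)=\emptyset,\qquad\lambda(\ell)\le\bar\lambda,\qquad\mathrm{Err}(\ell)\le n^{-1/20}. \tag{3}$$

The hypothesis of (2) always holds under our conditioning. So with probability at least $\theta/4$, the pair $(\ell,T)$ satisfies both (3) and

$$\mathbb P[\ell\text{ meets }S\text{ and avoids }W\mid\ell,T]\ge\theta/2. \tag{4}$$

Fix such a pair. Let $\mathbb P'$ be the conditional law of $\sigma\cap\ell$. Let $\mathbb P^\otimes$ be the law with independent locations and the same marginals.

Let $Y=|W\cap\ell|$ have conditional mean $\lambda_2$. We claim that $\lambda_2\le\sqrt\Lambda$. Fix an integer $i>2C$. The function $(Y-\lambda_2)^{2i}$ is a combination of indicators $\mathbb I[A\subseteq\sigma]$, with $|A|\le2i$ and coefficients $\Lambda^{O(1)}$. If $\lambda_2>\sqrt\Lambda$, its mean is $O(\lambda_2^i)$ under $\mathbb P^\otimes$, and hence also under $\mathbb P'$ by (3). This gives $\mathbb P'[Y=0]=O(\Lambda^{-i/2})=o(\theta)$, contradicting (4).

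**Step 3: finding $J$ points.** By (3) and (4), the numbers $f_{(v,1)}$ for $v\in\ell$ are at most $\delta\le\theta/(16J)$ and sum to at least $\theta/2$. Choose $J$ disjoint groups of points of $\ell$, each with sum in $[\theta/(16J),\theta/(8J)]$. For $J'\in\{0,J\}$, let $\mathcal A_{J'}$ be the event that $Y=0$ and each of the first $J'$ groups has exactly one point with mark 1. Then

$$\mathbb I[\mathcal A_{J'}]=\sum_{A_0}\mathbb I[A_0\subseteq\sigma]\,\mathbb I[Z_{A_0}=0].$$

Here $A_0$ selects one point with mark 1 from each of these groups. The variable $Z_{A_0}$ counts the elements of $\sigma\cap\ell$, at other locations, that have mark 2 or lie in these groups.

Apply Bonferroni's inequality

$$\Big|\mathbb I[Z=0]-\sum_{i<R/2}(-1)^i\binom Zi\Big|\le\binom Z{R/2}.$$

After summing over $A_0$, both the approximation and its error bound are combinations of indicators $\mathbb I[A\subseteq\sigma]$, with $|A|\le R$ and coefficients at most $2^R$ in absolute value. Under $\mathbb P^\otimes$, the error bound has mean at most $(\lambda_2+1)^{R/2}/(R/2)!$. Hence

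$$\big|\mathbb P'[\mathcal A_{J'}]-\mathbb P^\otimes[\mathcal A_{J'}]\big|\le\frac{2(\sqrt\Lambda+1)^{R/2}}{(R/2)!}+2^{R+1}n^{-1/20}\le e^{-c_2\Lambda}, \tag{5}$$

where $c_2>0$ does not depend on $c$.

Taking $J'=0$ gives $\mathbb P^\otimes[Y=0]\ge\theta/3$. Under $\mathbb P^\otimes$, conditioning on $Y=0$ preserves independence and multiplies each mark-1 probability by a factor in $[1,3/\theta]$. Each group then has sum in $[\theta/(16J),1/2]$. It therefore contains exactly one marked point with probability at least $\theta/(32J)$.

For small $c$, (5) now gives $\mathbb P'[\mathcal A_J]\ge\frac\theta4(\theta/32J)^J$. Averaging over $(\ell,T)$, the expected fraction of lines that are $J$-rich and avoid $W$ is at least $\frac{\theta^2}{16}(\theta/32J)^J$. This contradicts the choice of $W$. □

**Multiplying two gaps.** One configuration gives a gap of order only $\Lambda/\log\Lambda$. However, Proposition 4.2 tolerates losses polynomial in $\Lambda$, and we can spend this tolerance on a second configuration with gap $\log\Lambda$. Say that $(v_1,v_2)$ *pierces* $(\ell_1,\ell_2)$ if $v_1\in\ell_1$ and $v_2\in\ell_2$.

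**Proposition 4.4.** *Fix $\gamma,\beta>0$. Take two $\gamma$-configurations, with $\Lambda_1$ large and $\Lambda_2\ge\beta\Lambda_1$. There is $\mathcal R\subseteq\mathcal L_1\times\mathcal L_2$ such that:*

1. *Some nonnegative weighting of $V_1\times V_2$, of total weight $O_{\gamma,\beta}(M_1M_2/\Lambda_1)$, pierces each member of $\mathcal R$ with weight at least 1.*
2. *Every $W\subseteq\Omega_1\times\Omega_2$ with $|W|\le M_1M_2/64$ leaves at least $e^{-\beta\Lambda_1}|\mathcal L_1||\mathcal L_2|$ members of $\mathcal R$ unpierced.*

*Proof.* Write $\Lambda=\Lambda_1$. Put $h=\lceil\log\Lambda\rceil$, $\theta=\Lambda^{-8}$ and $J=\lfloor c\Lambda/\log\Lambda\rfloor$, with $c\le\beta/10$ small. Choose $S_1,S_2$ so that:

- $|S_i|\le2M_i$, and at least a quarter of $\mathcal L_i$ meets $S_i$;
- $S_1$ satisfies (2) with parameters $J,\theta$ and $C=16$;
- $S_2$ satisfies (2) with parameters $h,1/8$ and $C=1$;
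- each point of $\Omega_2$ is on at most $2n_2/(h-1)!$ lines that are $h$-rich.

Such sets exist. A line misses $S_i$ with probability at most $1/e$, so the quarter condition holds with probability above $1/2$ by Markov's inequality. The size condition holds with probability $1-o(1)$ by Chernoff's bound. So does the last condition, because the lines through a point independently contain $h-1$ other points of $S_2$, each with probability at most $1/(h-1)!$.

Let $\mathcal R_1$ be the set of $J$-rich lines in $\mathcal L_1$, and $\mathcal R_2$ the set of $h$-rich lines in $\mathcal L_2$. Put $\mathcal R=\mathcal R_1\times\mathcal R_2$. Weight $1/(Jh)$ on each point of $S_1\times S_2$ proves the first claim. Counting incidences with $S_2$ also gives $|\mathcal R_2|\le4|\mathcal L_2|/h!$.

For the second claim, put $W(\ell_1)=\{v_2:(v_1,v_2)\in W\text{ for some }v_1\in\ell_1\}$, and define $W(\ell_2)$ symmetrically. We have $\mathbb E|W(\ell_1)|\le M_2/64$. So at least $1/8$ of the lines $\ell_1$ meet $S_1$ and have $|W(\ell_1)|\le M_2/8$.

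For each such $\ell_1$, at least $1/8$ of $\mathcal L_2$ meets $S_2$ and avoids $W(\ell_1)$. By (2), the number of lines in $\mathcal R_2$ that avoid $W(\ell_1)$ is at least

$$(256h)^{-h-2}|\mathcal L_2|\ge e^{-7h}|\mathcal R_2|\ge24\,\theta\,|\mathcal R_2|. \tag{6}$$

The factor $h!$ has canceled, which is why the loss is only polynomial in $\Lambda$.

Now reverse the order of averaging. For at least a $2\theta$ fraction of $\ell_2\in\mathcal R_2$, at least a $\theta$ fraction of $\mathcal L_1$ meets $S_1$ and avoids $W(\ell_2)$. The left side of (6) is also a lower bound on $|\mathcal R_2|$, so

$$\mathbb E_{\ell_2\in\mathcal R_2}|W(\ell_2)|\le\frac{2n_2|W|}{(h-1)!\,|\mathcal R_2|}\le\Lambda^8M_1 .$$

Hence $|W(\ell_2)|\le\Lambda^{16}M_1$ for all but a $\theta$ fraction of $\mathcal R_2$. Apply (2) to $S_1$ for each remaining $\ell_2$. The number of unpierced pairs is at least

$$\theta|\mathcal R_2|\,(\theta/32J)^{J+2}|\mathcal L_1|\ge\Lambda^{-10J}|\mathcal L_1||\mathcal L_2|\ge e^{-\beta\Lambda}|\mathcal L_1||\mathcal L_2|.\qquad\square$$

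## 5. From Lines to Distributions

We next encode lines as distributions so that no center does much better than a few points. In particular, incidence must be visible at a constant margin. The integer grid is unsuitable for this, since its incidence problem has no constant-cost protocol (Göös et al., 2026). Goh & Hatami (2026) found point–line systems that do have one; see also Adibelli & Tomon (2026). We use a function-field version of the grid of Elekes (2002), and we must also control all other centers.

Fix a sufficiently large power $Q$ of 81, and put

$$k_0=Q^5,\qquad\epsilon_0=\tfrac1{400},\qquad\eta=Q^{-1/5},\qquad r_0=(1-\epsilon_0)\log Q+5\epsilon_0\log\tfrac{Q+1}2 .$$

A *pencil* is the set of all lines through one point.

**Proposition 5.1.** *For some $\gamma\in(0,1)$, there is a sequence of $\gamma$-configurations whose scales tend to infinity with bounded consecutive ratios. Each has a finite input space and deterministic $k_0$-label distributions $(p_\ell)_{\ell\in\mathcal L}$ such that:*

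1. *For each $v\in V$, one ball of radius $r_0$ contains every $p_\ell$ with $\ell\ni v$.*
2. *The lines in any ball of radius $r_0+\epsilon_0$ are covered by at most $Q$ pencils at points of $\Omega$, together with at most $ne^{-\gamma\Lambda}$ exceptional lines.*
3. *Any ball of radius $r_0-\eta$ contains at most $ne^{-\gamma\Lambda}$ lines.*

The proof is in Section B.

*Proof of Theorem 2.3.*

**Forming the product.** Choose a large scale $\Lambda_1$. Let $\Lambda_2$ be the largest available scale that is at most $\gamma\Lambda_1/2$. Then $\gamma\Lambda_2\ge\beta\Lambda_1$ for a constant $\beta>0$. Take $\mathcal R$ from Proposition 4.4.

Put $\omega=\epsilon_0/(4r_0)$ and $\epsilon_1=\omega\epsilon_0/2$. Since $Q$ is large, $\eta\le\epsilon_1$. Draw the input from the first input space with probability $1-\omega$, and otherwise from the second. A pair $(\ell_1,\ell_2)\in\mathcal R$ labels it using the corresponding line. Its divergence from any center is $(1-\omega)D_1+\omega D_2$, where $D_i$ is the divergence on the $i$th space. Each point of $V_1\times V_2$ thus gives a ball of radius $r_0$ containing all the pairs that it pierces.

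Conversely, suppose that $(1-\omega)D_1+\omega D_2\le r_0+\epsilon_1$. Since $D_2\ge0$, we have $D_1\le r_0+\epsilon_0$. If also $D_1>r_0-\eta$, then $D_2\le r_0+\epsilon_0$. By Proposition 5.1, the pairs in this ball are pierced by $Q^2$ points, with at most

$$2n_1e^{-\gamma\Lambda_1}|\mathcal L_2|+Qn_1n_2e^{-\gamma\Lambda_2}\le(Q+2)n_1n_2e^{-\gamma\Lambda_2}$$

exceptions. Here we used $M_2\le e^{\Lambda_2}$.

Any collection of at most $M_1M_2/(64Q^2)$ balls therefore has fewer than $e^{-\beta\Lambda_1}|\mathcal L_1||\mathcal L_2|$ exceptions in total. By Proposition 4.4, it cannot cover $\mathcal R$. We have obtained a family with a fractional cover of weight $A_0=O(M_1M_2/\Lambda_1)$ at radius $r_0$, and with covering number $\Omega(A_0\Lambda_1)$ at radius $r_0+\epsilon_1$.

**Reaching every $\alpha$.** Let $A=1/\alpha$. We may assume that $A$ is large, since otherwise a single distribution suffices. Choose the largest scale with $e^{2\Lambda_1}\le A$. Then $A_0\le A$ and $\Lambda_1=\Omega(\log A)$.

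Take $\lfloor A/A_0\rfloor$ copies of the family. With probability $1/2$, replace the input by a uniformly random function $\phi$ from copies to labels, to which copy $j$ assigns the label $\phi(j)$. The union of the copies has a fractional cover of weight at most $A$ at radius $r_0/2$.

Among any $k_0$ copies, the label $\phi(j)$ has collision probability at most $2/k_0$. Its conditional entropy is thus at least $\log(k_0/2)>r_0+\epsilon_1$. So a ball of radius $(r_0+\epsilon_1)/2$ meets fewer than $k_0$ copies. Within each copy, it lies in an original ball of radius $r_0+\epsilon_1$. The covering number at this radius is therefore $\Omega(A\log A)$.

**Reducing to two classes.** Put $\zeta=\epsilon_1/16$. Append a uniform $j\in\{1,\dots,k_0\}$ to the input. Replace a distribution $p$ with deterministic label $y(x)$ by the binary distribution $\tilde p(1\mid x,j)=\zeta\,\mathbb I[y(x)=j]$. The binary divergence satisfies

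$$0\le\mathrm{kl}(a\,\|\,b)-\big(a\log(a/b)+b-a\big)\le(b-a)^2/(1-b).$$

Given a binary center $\tilde q$, let $q(\cdot\mid x)$ be the normalization of the vector $(\tilde q(1\mid x,j))_j$. Summing the lower bound over $j$ gives

$$\mathrm D(\tilde p\,\|\,\tilde q)\ge(\zeta/k_0)\,\mathrm D(p\,\|\,q).$$

In the other direction, given $q$, take $\tilde q(1\mid x,j)=\zeta q(j\mid x)$. Summing the upper bound gives

$$\mathrm D(\tilde p\,\|\,\tilde q)\le(\zeta/k_0)\big(\mathrm D(p\,\|\,q)+4\zeta\big).$$

Both covering bounds therefore transfer, with $r=(\zeta/k_0)(r_0/2+\epsilon_1/4)$ and $\epsilon=\zeta\epsilon_1/(4k_0)$.

Averaging the fractional cover against any prior shows that some ball has mass at least $1/A$. Thus $\alpha_r^*\ge\alpha$. For $k>2$, add labels of probability zero. A center gains nothing by placing mass on them. □

## 6. Discussion

The identifiability index controls the covering number at a slightly larger radius, with no dependence on dimension, and the worst-case loss is one logarithm. This settles the dependence on $\alpha$. The constants $r$ and $\epsilon$ in Theorem 2.3 are very small, and we do not claim that $C_{k,\epsilon}$ is optimal.

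**Open question.** What is the joint dependence on $\alpha$, $k$ and $\epsilon$?

**Open question.** Is the logarithm also necessary for balls in Hilbert space whose radius may grow by a factor $1+\epsilon$? Our control of arbitrary centers relies on entropy and does not directly transfer.

## A. Proof of Lemma 4.3

Put $\tau=t/(1-t)$ and $\Phi(T)=\mathbb E[(1-t)^{|\sigma|}\,\mathbb I[T\subseteq\sigma]]$. The probability of observing $T$ is $P(T)=\tau^{|T|}\Phi(T)$. Hence, for $A$ disjoint from $T$,

$$\mathbb P[A\subseteq\sigma\mid T]=\frac{\Phi(T\cup A)}{\Phi(T)},\qquad P(T)\,\mathbb P[A\subseteq\sigma\mid T]=\tau^{-|A|}P(T\cup A). \tag{7}$$

We write $f_u(T)$ to display the dependence on $T$.

**Erasing one line barely changes the law.** Fix a marked point $u$ with location $v$. Put $\iota=e^{-\Lambda}$ and $\beta_u=\mathbb P[u\in\sigma]+\iota$. For $\ell\ni v$, let $T_\ell=T\cap(\ell\setminus\{v\})$. Let $\chi_\ell$ indicate that $|T_\ell|<R$ and that $T$ has no element at $v$. Write

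$$\langle\,\cdot\,\rangle=\frac1n\sum_{\ell\ni v}\mathbb E[\chi_\ell\,\cdot\,].$$

Given $\sigma$, the sets $T_\ell$ are independent. With $z_\ell=|\sigma\cap(\ell\setminus\{v\})|$, define

$$\rho_\ell=\frac{\mathbb P[|T_\ell|<R\mid\sigma]}{\mathbb P[T_\ell=\emptyset\mid\sigma]}=\sum_{j<R}\binom{z_\ell}j\tau^j,\qquad X=\frac1n\sum_{\ell\ni v}\big(\rho_\ell\,\mathbb I[T_\ell=\emptyset]-\mathbb I[|T_\ell|<R]\big).$$

The sets $T\cap\ell$ and $T\setminus\ell$ are independent given $\sigma$. So every function $G$ satisfies

$$\langle G(\sigma,T\setminus\ell)-G(\sigma,T)\rangle=\mathbb E\big[G(\sigma,T)\,X\,\mathbb I[T\text{ has no element at }v]\big].$$

Given $\sigma$, the summands of $X$ are independent and centered. Those with $tz_\ell>\Lambda^2$ have mean absolute value at most $2e^{-\Lambda^2/8}$, by Chernoff's bound and $R\le\Lambda$. The others are bounded by $(3\Lambda^2)^R\le n^{1/8}$. By Hoeffding's inequality, their contribution to $X$ exceeds $n^{-1/4}$ in absolute value with probability at most $2\exp(-n^{1/4}/2)$. Thus $\mathbb E(|X|-n^{-1/4})_+\le3e^{-\Lambda^2/8}$.

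Consequently, if $|G(\sigma,T)|\le\Lambda(\mathbb I[u\in\sigma]+f_u(T)+\iota)$, then

$$\big|\langle G(\sigma,T\setminus\ell)-G(\sigma,T)\rangle\big|\le3\Lambda n^{-1/4}\beta_u. \tag{8}$$

**Erasing one line barely changes the posterior.** Put $F=f_u(T)+\iota$ and $F'=f_u(T\setminus\ell)+\iota$. Apply (8) to

$$G(\sigma,T)=F-(\mathbb I[u\in\sigma]+\iota)\log F.$$

Conditioning on $T$ gives

$$\big\langle(\sqrt F-\sqrt{F'})^2\big\rangle\le\big\langle F'-F+F\log(F/F')\big\rangle\le3\Lambda n^{-1/4}\beta_u .$$

Applying (8) to $G=F$ gives $\langle(\sqrt F+\sqrt{F'})^2\rangle\le5\beta_u$. By Cauchy–Schwarz,

$$\big\langle|f_u(T)-f_u(T\setminus\ell)|\big\rangle\le n^{-1/9}\beta_u. \tag{9}$$

**Telescoping.** Suppose that $T\cap\ell=\emptyset$ and $\lambda(\ell)\le\bar\lambda$. Fix an order on marked points. For $A=\{u_1<\dots<u_j\}$ on $\ell$, write $A_{<i}=\{u_1,\dots,u_{i-1}\}$. By (7),

$$\mathbb P[A\subseteq\sigma\mid T]-\prod_{i}f_{u_i}(T)=\sum_i\mathbb P[A_{<i}\subseteq\sigma\mid T]\,\big(f_{u_i}(T\cup A_{<i})-f_{u_i}(T)\big)\prod_{i'>i}f_{u_{i'}}(T),$$

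where terms of probability zero are omitted. The final products, summed over all possible suffixes, contribute at most $(1+\bar\lambda)^R$. Hence

$$\mathrm{Err}(\ell)\le(2\bar\lambda)^R\sum_{u\text{ on }\ell}\ \sum_{A'}\mathbb P[A'\subseteq\sigma\mid T]\,\big|f_u(T\cup A')-f_u(T)\big|.$$

Here $A'$ ranges over marked sets on $\ell$ of size less than $R$ that avoid the location of $u$.

Multiply by $P(T)$ and apply the second identity in (7). The map $(T,A')\mapsto T\cup A'$ is injective, and its values satisfy $\chi_\ell=1$. Summing over $T$, averaging over the $nM$ lines, and using (9), we bound the expectation in the lemma by

$$(2\bar\lambda/t)^R\,\frac1M\sum_un^{-1/9}\beta_u .$$

Finally, $\sum_u\beta_u\le\kappa M+2\le2\kappa M$. □

## B. Proof of Proposition 5.1

**The configuration.** For square $Q$, Garcia & Stichtenoth (1996) construct function fields $K/\mathbb F_Q$ whose genera $g$ tend to infinity with bounded consecutive ratios, and which have $(\sqrt Q-1+o(1))g$ rational places. Fix one rational place $P_\infty$. Index $L=\lceil\sqrt Q\,g/2\rceil$ others by $i$.

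Let $\mathsf L(j)$ be the space of functions whose only possible pole is at $P_\infty$, of order at most $j$. We use three standard facts:

- $\dim\mathsf L(j)=j+1-g$ for $j\ge2g-1$;
- a nonzero element of $\mathsf L(j)$ has at most $j$ zeros;
- $\mathsf L(j)\mathsf L(j')\subseteq\mathsf L(j+j')$.

Put $d=Q^{1/4}g$. For each $(a,b)\in\mathsf L(d-2g)^5\times\mathsf L(d)^5$, take the line $\{(s,sa+b):s\in K\}$. Let $V=\mathsf L(2g)\times\mathsf L(d)^5$. Let $\Omega$ consist of $V$ and all intersection points of two lines, and restrict the lines to $\Omega$. A point is on at most one line of each slope $a$. So this is a $\gamma$-configuration with

$$n=Q^{5(d+1-3g)},\quad M=Q^{5(d+1-g)},\quad w=Q^{g+1},\quad\Lambda=21d\log Q,\quad\gamma=Q^{-1/4}/21 .$$

**The distributions.** Choose a uniform place $i$.

- With probability $1-\epsilon_0$, the input is $(i,u)$, with $u$ uniform in $\mathbb F_Q^5\setminus\{0\}$. The label is $(u\cdot a(i),\,u\cdot b(i))$.
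- With probability $\epsilon_0$, the input is $i$. The label is $b(i)+a(i)^2$, with the square taken coordinatewise.

The second type adapts the quadratic construction of small Kakeya sets (see Saraf & Sudan, 2008). Its purpose is to separate pencils from parallel classes.

On the pencil at $(s,z)\in V$ we have $b=z-sa$. The first label then takes at most $Q$ values, and the second at most $((Q+1)/2)^5$. The center that is uniform on these values proves claim 1.

For a set $\mathcal C$ of lines, let $\mathcal H(\mathcal C)$ be the entropy of the label given the input, when the line is uniform in $\mathcal C$. Any ball containing $\mathcal C$ has radius at least $\mathcal H(\mathcal C)$.

Put $n_*=\lceil ne^{-\eta d}\rceil$. For large $g$ we have $n_*\ge Q^{4.9(d+1)}$ and $Qn_*\le ne^{-\gamma\Lambda}$. A *bundle* is either a pencil or a parallel class. Distinct bundles share at most one line.

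**Step 1: large subsets of a bundle.** Let $\mathcal C$ lie in a bundle, with $|\mathcal C|\ge n_*$. Put $\xi=a$ for a pencil and $\xi=b$ for a parallel class. The values of $\xi$ at any $d+1$ places determine the line within the bundle. By subadditivity of entropy,

$$\bar H:=\tfrac15\,\mathbb E_iH(\xi(i))\ge\frac{\log n_*}{5(d+1)}\ge\log Q-\eta/2 .$$

Subadditivity over a random basis of $\mathbb F_Q^5$ shows that the first label has conditional entropy at least $\bar H$.

In a parallel class, the second label has conditional entropy $5\bar H$. In a pencil at $(s,z)$, it has conditional entropy at least $5\bar H-5\log2$. Indeed, where $s$ is regular, the label is $a(i)^2-s(i)a(i)$ plus a constant, and this map is at most $2^5$-to-one. Where $s$ has a pole, $a(i)$ is constant on the pencil.

Since $r_0=(1+4\epsilon_0)\log Q-5\epsilon_0\log2+O(1/Q)$, we conclude that

$$\mathcal H(\mathcal C)>r_0-\eta\ \text{ in a pencil},\qquad\mathcal H(\mathcal C)>r_0+\epsilon_0\ \text{ in a parallel class}. \tag{10}$$

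**Step 2: large sets spread over bundles.** Suppose that $|\mathcal C|\ge n_*$ and that no bundle contains more than a $2/Q$ fraction of $\mathcal C$. We show that

$$\mathcal H(\mathcal C)>r_0+\epsilon_0. \tag{11}$$

Identify a line with the $5\times2$ matrix $[a\ b]$. Write $\ell\sim\ell'$ if $\ell-\ell'$ has rank at most one over $K$. Suppose that $\ell_0\sim\ell\sim\ell_1$ with $\Delta=\ell_1-\ell_0\ne0$. Then one of the following holds:

- the columns of $\ell-\ell_0$ lie in the column space of $\Delta$;
- $\Delta$ has rank one, and $\ell-\ell_0$ has the same row space.

To see this, note that if $\Delta$ has rank two, its column space is the sum of those of $\ell-\ell_0$ and $\ell_1-\ell$. If $\Delta$ has rank one, use that two rank-one matrices with different row spaces and different column spaces have a difference of rank two.

In the first case, $\ell$ lies in an affine space of $K$-dimension at most four. Four fixed entries then determine $\ell$, so there are at most $Q^{4(d+1)}$ choices. In the second case, $\ell$ is in the bundle containing $\ell_0$ and $\ell_1$. For independent uniform lines of $\mathcal C$, Cauchy–Schwarz therefore gives

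$$\mathbb P[\ell\sim\ell']^2\le\mathbb P[\ell_0\sim\ell\sim\ell_1]\le\frac{1+Q^{4(d+1)}}{n_*}+\frac2Q\le\frac3Q .$$

A nonzero $2\times2$ minor of $\ell-\ell'$ vanishes at no more than $2d$ places. Hence

$$\mathbb P\big[\operatorname{rank}(\ell(i)-\ell'(i))\le1\big]\le\sqrt{3/Q}+2d/L\le5Q^{-1/4}. \tag{12}$$

Call the value $\ell(i)$ *popular* if at least a $Q^{-2}$ fraction of $\mathcal C$ shares it. Each place has at most $Q^2$ popular values, and any $d+1$ places determine a line. Since $d\le L/20$, the number of lines that are popular at $L/10$ or more places is at most

$$Q^{2(d+1)}\binom L{d+1}\Big/\binom{\lceil L/10\rceil}{d+1}\le(20Q^2)^{d+1}\le n_*/100 .$$

Thus $\ell(i)$ is popular with probability at most $0.11$.

Let $\varphi$ be the fraction of $\mathcal C$ that has the same label as $\ell$ on input $(i,u)$. A matrix of rank $j$ is annihilated by $u$ with probability at most $Q^{-j}$. Separating the ranks $0,1,2$ and using (12),

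$$\mathbb E\big[\varphi\,\mathbb I[\ell(i)\text{ is not popular}]\big]\le Q^{-2}+5Q^{-5/4}+Q^{-2}\le6Q^{-5/4}.$$

For large $Q$, it follows that $\varphi\le Q^{-1.2}$ with probability at least $0.88$. Therefore

$$\mathcal H(\mathcal C)\ge(1-\epsilon_0)\,\mathbb E[-\log\varphi]\ge1.05\log Q .$$

Since $r_0\le1.01\log Q$, this proves (11).

**Step 3: the structure of a ball.** Take a ball of radius $r_0+\epsilon_0$. Call a bundle *large* if at least $n_*$ of its lines lie in the ball. By (10), every large bundle is a pencil, and its common point belongs to $\Omega$.

Suppose there were $Q$ large bundles, and choose $n_*$ lines of the ball from each. Their union has at least $Qn_*-Q^2$ lines, of which any bundle contains at most $n_*+Q$. This contradicts (11). So there are fewer than $Q$ large bundles.

After they are removed, every bundle contains fewer than $n_*$ of the remaining lines. By (11) again, fewer than $Qn_*\le ne^{-\gamma\Lambda}$ lines remain. This proves claim 2.

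By (10), a ball of radius $r_0-\eta$ has no large bundle at all, so the same argument proves claim 3. □
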